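# Designing Multi-Period Flexible Systems with Few Types of Resources

Claude

*Autonomous unpublished manuscript*

We ask how many types of flexible resources a firm with $n$ products needs when capacity is divisible, is used up once allocated, and must be committed period by period. Exact optimality imposes no structure. With unit productivities and affine costs with positive coefficients, every portfolio is the unique optimum for some two-period demand. Near-optimality is very different. Any portfolio, with arbitrary productivities and nonnegative unit costs, can be replaced by one that keeps only $O(n\log n/\varepsilon^2)$ of its resource types, costs at most $1+\varepsilon$ times as much, and can carry out every plan that the original can. A single replacement works for all finite scenario trees, whatever the horizon or the dependence among demands. For $\varepsilon\ge n^{-1/2}$, the bound is optimal up to the factor $\log n$.

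*Key words:* Flexibility, performance regions, multi-period allocation, sparsification

## 1. Introduction

A firm with $n$ products can choose among $2^n-1$ types of flexible resources, and among more if productivities differ. Bassamboo, Chu and Randhawa (2013) compare portfolios of such resources through their performance regions, the sets of demand vectors they can meet. An inclusion between regions ranks the service that two portfolios can provide under every demand distribution, shortage cost and service constraint. They show that the one-period region is a submodular correspondence. For supermodular costs, they deduce that some optimal portfolio has no two nested resources differing by more than one product, which builds on Bassamboo, Randhawa and Van Mieghem (2010). They leave open the setting in which today's allocation restricts tomorrow's.

We ask what comparisons of performance regions can still say in that setting, for divisible capacity that is used up once allocated. We first show that their structural result has no exact counterpart: under positive affine costs, two periods suffice to make any portfolio of unit-productivity resources uniquely optimal (Proposition 2). Our main result is that a different kind of structure appears once a small loss is allowed. Every portfolio can be reweighted onto $O(n\log n/\varepsilon^2)$ of its types so that its region is preserved within a factor $1+\varepsilon$ on all finite scenario trees simultaneously (Proposition 3). The types are chosen by a sampling rule that uses no demand information. For $\varepsilon\ge n^{-1/2}$, order $n/\varepsilon^2$ types can be necessary (Proposition 5).

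Two lines of work are closest. The first, which follows Jordan and Graves (1995), finds designs with few links that approach full flexibility under a specified demand model. See Chou et al. (2010), Chen, Zhang and Zhou (2015) and Li et al. (2026) for one period, and Shi, Wei and Zhong (2019) and Asadpour, Wang and Zhang (2020) for dynamic systems. We count resource types instead of links, take an arbitrary portfolio as the benchmark, and assume no demand model.

The second is sparsification in the sense of Benczúr and Karger (1996). For one period and unit productivities, $O(n\log n/\varepsilon^2)$ types suffice by the hypergraph sparsifiers of Chen, Khanna and Nagda (2020). The results of Jambulapati et al. (2023) on sums of norms cover general productivities, with further logarithmic factors. For sums of line segments, Reis and Rothvoss (2026) remove the logarithm. These bounds are at least linear in the dimension of the sets being added. A multi-period region has $n$ coordinates for every node of the scenario tree, so they give a number of types that can be exponential in the horizon, and a different portfolio for each tree. To our knowledge, no horizon-independent bound polynomial in $n$ was known.

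Section 2 defines the multi-period region, Section 3 applies it to portfolio selection, and Section 4 discusses what remains open. Proofs are in the Appendix.

**Notation.** Sums and nonnegative multiples of sets are taken elementwise, and $Co(A)$ is the convex hull of $A$. We write $[n]=\{1,\dots,n\}$, $e^i$ for the $i$th unit vector, and $\vee$ for the pointwise maximum of vectors or functions. Vectors in $\{0,1\}^n$ are identified with subsets of $[n]$.

## 2. Performance Regions on Scenario Trees

A resource type is a nonzero vector $r\in\mathbb R^n_+$, one unit of which yields $r_i$ units of output if allocated to product $i$. Types in $\{0,1\}^n$ have *unit productivities*. A portfolio $K$ assigns capacities $K_r\ge0$ to finitely many types. For a function $f$ on types, we write $K(f)=\sum_r K_rf(r)$.

A *scenario tree* $\mathcal T$ is a finite rooted tree. Each node $\nu$ represents what the manager knows in some period, including past demands and any forecasts. A *plan* $x\in\mathbb R_+^{\mathcal T\times[n]}$ specifies the output of each product at each node.

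**Definition 1.** The performance region of $r$ on $\mathcal T$ is the set $\mathcal G_{\mathcal T}(r)$ of plans $x$ for which there exist $p_{\nu,i}\ge0$ with

$$x_{\nu,i}\le p_{\nu,i}r_i\ \text{ for all }\nu,i,\qquad \sum_{\nu\in P}\sum_{i=1}^n p_{\nu,i}\le1\ \text{ for every root-to-leaf path }P.$$

The region of a portfolio is $\mathcal G_{\mathcal T}(K)=\sum_rK_r\,\mathcal G_{\mathcal T}(r)$.

When $\mathcal T$ has one node, this is the correspondence $\mathcal G_B$ of Bassamboo, Chu and Randhawa (2013).

We compare regions through the revenue that a unit of each resource can earn. For $w\in\mathbb R^n_+$, let $U_w(r)=\max_i w_ir_i$. Set $\mathcal V_0=\{0\}$, and let $\mathcal V_d$ consist of the functions

$$V=U_w\vee(W_1+\dots+W_k),\qquad w\in\mathbb R^n_+,\quad k\ge0,\quad W_1,\dots,W_k\in\mathcal V_{d-1}.\tag{1}$$

Let $\mathcal V=\bigcup_d\mathcal V_d$, which is an increasing union. Equation (1) is the recursion of an optimal stopping problem, with probabilities absorbed into the prices: the unit is either used now or kept. We write $\lambda(V)=(V(e^1),\dots,V(e^n))$ for the values of the dedicated resources.

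**Proposition 1 (Properties of multi-period regions).**

1. *Every $V\in\mathcal V$ is positively homogeneous and satisfies $U_{\lambda(V)}(r)\le V(r)\le\sum_i\lambda_i(V)r_i$.*
2. *We have $\mathcal G_{\mathcal T}(K)\subseteq\mathcal G_{\mathcal T}(L)$ for every scenario tree $\mathcal T$ if and only if $K(V)\le L(V)$ for every $V\in\mathcal V$.*

### 2.1. Example 1: A region that is not submodular

Suppose one unit of product 1 is demanded today, and one unit of either product 2 or product 3 tomorrow. One unit each of $\{1\}$ and $\{1,2,3\}$ meets this demand. One unit each of $\{1,2\}$ and $\{1,3\}$ does not, because only one unit remains after today and a full unit of each type would have to be kept. Hence $\mathcal G_{\mathcal T}(u\vee v)+\mathcal G_{\mathcal T}(u\wedge v)\not\subseteq\mathcal G_{\mathcal T}(u)+\mathcal G_{\mathcal T}(v)$ for $u=\{1,2\}$ and $v=\{1,3\}$, where $u\wedge v=\{1\}$.

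## 3. Multi-Period Regions and Portfolio Selection

Section 3.1 states the selection problem. Sections 3.2 and 3.3 treat its exact and near-optimal solutions, and Section 3.4 examines the assumptions.

### 3.1. The model

The firm chooses from a finite menu $S$ of types with unit costs $c(r)\ge0$. Given a scenario tree $\mathcal T$, it solves

$$\min_{K,\,x}\ C(x)+K(c)\qquad\text{s.t.}\quad x\in\mathcal X,\quad x\in\mathcal G_{\mathcal T}(K),\quad K\in\mathbb R_+^S.\tag{2}$$

The function $C$ and the set $\mathcal X$ are arbitrary. They encode the demand at each node and the probabilities of the scenarios, together with any shortage, holding or backlog costs and any service constraints.

### 3.2. Exactly optimal portfolios

Example 1 rules out one particular exchange of resources. The next result shows that no other exchange can take its place.

**Proposition 2.** *Let $S=\{0,1\}^n\setminus\{0\}$, and let $K$ be any portfolio on $S$. There is a two-period demand process for which $K$ is the unique cheapest portfolio that meets all demand, under every cost $c(r)=a+\sum_i b_ir_i$ with $a,b_1,\dots,b_n>0$.*

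In particular, the optimum may contain a full chain of nested resources, or all $2^n-1$ types. In the construction, the first period exhausts every resource except those that can process a given set of products, and the second period tests what is left.

### 3.3. Near-optimal portfolios

We now show that the variety in Proposition 2 is never worth much. Fix a nonzero portfolio $K$, and discard any product that it cannot process. Let $s$ maximize $\sum_i\ln x_i$ over the *one-period* region of $K$, which is the program of Eisenberg and Gale (1959). At prices $1/s_i$, a unit of type $r$ earns

$$\sigma(r)=\max_i\, r_i/s_i .$$

The first-order condition says that $\sum_i x_i/s_i\le n$ throughout the region, with equality at $s$. Therefore $K(\sigma)=n$.

For $0<\varepsilon\le1$, let $N=N(n,\varepsilon)=\lceil17000\,n\ln(n+1)/\varepsilon^2\rceil$. We have not tried to optimize the constant. Construct a portfolio $K'$ as follows.

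1. Draw $N$ types independently, choosing $r$ with probability $K_r\sigma(r)/n$.
2. Each time $r$ is drawn, install $n/(N\sigma(r))$ units of it. Call the result $\hat K$.
3. Set $K'=\hat K/(1-\varepsilon/3)$.

**Proposition 3.** *The portfolio $K'$ uses at most $N(n,\varepsilon)$ types, all of them used by $K$. With probability at least $1/2$,*

$$\mathcal G_{\mathcal T}(K)\subseteq\mathcal G_{\mathcal T}(K')\subseteq(1+\varepsilon)\,\mathcal G_{\mathcal T}(K)\quad\text{for all scenario trees }\mathcal T\text{ simultaneously.}\tag{3}$$

Treating the cost of a resource as its productivity for a fictitious product gives the following consequence. It needs no supermodularity.

**Proposition 4.** *For every portfolio $K$, cost $c\ge0$ and $0<\varepsilon\le1$, there is a portfolio $K'$ that uses at most $N(n+1,\varepsilon)$ of the types in $K$, satisfies (3), and has $K'(c)\le(1+\varepsilon)K(c)$. Thus, whenever $(K,x)$ is feasible for (2), so is $(K',x)$.*

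Applied to an optimal solution of (2), this leaves the output in every scenario unchanged and raises the investment by at most a fraction $\varepsilon$.

By Proposition 1, proving (3) means showing that one sample estimates $K(V)$ for all $V\in\mathcal V$. The difficulty is that (1) can be iterated arbitrarily often. Bounds that remove one layer at a time, as for neural networks (Bartlett and Mendelson, 2002; Golowich, Rakhlin and Shamir, 2018), incur a loss at each layer. The following estimate has no such loss and is the main step of the paper.

**Lemma 1.** *Let $z^1,\dots,z^N\in[0,1]^n$ and $\gamma>0$, and define*

$$\Phi(V)=\gamma\sum_{i=1}^n\lambda_i(V)+\frac1\gamma\sum_{l=1}^NV(z^l).$$

*If $g_1,\dots,g_N$ are independent standard normal variables, then*

$$\mathbb E\sup_{V\in\mathcal V:\ \Phi(V)\le1}\ \sum_{l=1}^Ng_lV(z^l)\le\sqrt{2\ln(n+1)}.$$

The idea is to record $V$ by its values on the sampled resources *and* on the $n$ dedicated resources. In these coordinates, the maximum in (1) is a translation in the $n$ dedicated directions followed by a Euclidean projection onto a fixed convex cone, as in the sweeping process of Moreau (1977). The sum in (1) is, after rescaling, a convex combination. Neither projections nor convex combinations increase the expected supremum. Only the translations count, and their total length is controlled by $\Phi(V)$ however many periods there are.

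The number of types cannot be reduced by more than a factor of order $\log n$, even in one period. Andoni, Krauthgamer and Woodruff (2014) prove an analogous bound for graph cuts.

**Proposition 5.** *Let $n$ be even and $n^{-1/2}\le\varepsilon\le1$. There is a one-period instance of (2), with $C=0$ and a menu of two-product resources, in which every portfolio within a factor $1+\varepsilon$ of optimal uses at least $n/(200\varepsilon^2)$ types. For a suitable portfolio $K$, the same bound holds for every $K'$ that is drawn from the types in $K$ and satisfies (3).*

### 3.4. Extending the model

Proposition 3 also covers replenishment in a fixed mix. Suppose a multiple $\theta_\nu K$ of the portfolio is delivered at each node $\nu$ and can be used on a subtree $\mathcal T_\nu$ rooted there. The feasible plans are then $\sum_\nu\theta_\nu\mathcal G_{\mathcal T_\nu}(K)$, and (3) applies to each term.

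Indivisibility adds a cost that depends on neither the horizon nor the volume of demand.

**Proposition 6.** *Suppose $S\subseteq\{0,1\}^n$, $0<\varepsilon\le1$, and $(K,x)$ is feasible for (2) with $x$ integer. Then $x$ can be carried out in whole units by an integer portfolio with at most $N=N(n+1,\varepsilon)$ types and cost at most $(1+\varepsilon)K(c)+nN\max_{r:K_r>0}c(r)$.*

In contrast, the result can fail exponentially if resources are reusable, preemption is not allowed, and processing times are correlated with future demand.

**Example 2.** Let the products be $0$ and the pairs $(t,a)\in[k]\times[4]$, so that $n=4k+1$. By Hoeffding's inequality, a word in $[4]^k$ agrees in more than $k/2$ places with at most a fraction $e^{-k/8}$ of all words. Greedy selection therefore gives $M\ge e^{k/8}$ words, any two of which agree in at most $k/2$ places. For each selected word $A$, let $K$ contain one unit of a resource that processes product $0$ and the $k$ products $(t,A_t)$.

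In period 1, there are $M$ unit jobs of product $0$, one labeled by each word. A product $j\ne0$ is then drawn at random. Job $A$ finishes in time for period 2 exactly when resource $A$ can process $j$, and the period-2 demand for $j$ is the number of such $A$. The portfolio $K$ meets all demand by giving job $A$ to resource $A$.

Suppose another portfolio meets all demand with $M'$ of these types and total capacity at most $(1+\varepsilon)M$. Sum over $j$ the capacity available for $j$ in period 2. Idle capacity contributes at most $\varepsilon Mk$. The capacity assigned to job $A$ contributes at most $k$, and at most $k/2$ if type $A$ is absent. The demands sum to $Mk$, so $\varepsilon M+M'+(M-M')/2\ge M$. Hence $M'\ge(1-2\varepsilon)M$.

## 4. Conclusion

When allocations are irrevocable, the similarity of resources that is optimal in one period is lost, and under positive affine costs any portfolio of unit-productivity resources can be optimal. Performance regions nevertheless yield a conclusion that is free of the demand model. For divisible, consumable capacity, $O(n\log n/\varepsilon^2)$ types reproduce any portfolio within a factor $1+\varepsilon$ over every finite horizon, and one-period prices suffice to find them.

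Two questions remain. First, we do not know whether the factor $\log n$ is needed. Independent sampling requires it, since each of $n$ dedicated resources must be drawn, but another construction might not. Second, our construction selects the portfolio but does not supply an efficient policy for operating it. The allocations that realize a plan can be found by a linear program on the scenario tree, and that tree may be large.

## Appendix. Proofs

**Proof of Proposition 1.** Each $U_w$ is nondecreasing, positively homogeneous and subadditive on $\mathbb R^n_+$. Sums and maxima preserve these properties. Hence $r_iV(e^i)\le V(r)\le\sum_jr_jV(e^j)$ for each $i$, which is part 1.

For part 2, fix $\mathcal T$ and prices $w_\nu\in\mathbb R_+^n$. Let $V_\nu(r)$ be the largest revenue that one unit of $r$ can earn on the subtree rooted at $\nu$. Using a fraction $\theta$ at $\nu$ earns $\theta U_{w_\nu}(r)$ and leaves $1-\theta$ for each child. The total is linear in $\theta$, so

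$$V_\nu=U_{w_\nu}\vee\sum_{\mu\text{ child of }\nu}V_\mu .$$

Thus $\max\{\langle w,x\rangle:x\in\mathcal G_{\mathcal T}(K)\}=K(V_{\rm root})$. As the tree and the prices vary, $V_{\rm root}$ ranges over exactly $\mathcal V$. The regions are compact, convex and downward closed in the nonnegative orthant, so inclusion is equivalent to comparing these maxima over $w\ge0$. ∎

**Proof of Proposition 2.** For a portfolio $L$ and $I\subseteq[n]$, write $L[I]=\sum_{r\supseteq I}L_r$. Then $L(c)=aL[\emptyset]+\sum_ib_iL[\{i\}]$.

The root has no demand. There is a first-period node for each $I\subseteq[n]$, and it has a child $(I,J)$ for each nonempty $J\subseteq[n]$. The demands are

$$D^I=\sum_{r\not\supseteq I}K_r\,e^{\min r},\qquad D^{I,J}=\sum_{r\supseteq I,\ r\cap J\ne\emptyset}K_r\,e^{\min(r\cap J)} .$$

These formulas display an allocation with which $K$ meets all demand.

Let $L$ meet all demand, with $L(c)\le K(c)$. Nodes $(\emptyset,[n])$ and $(\emptyset,\{i\})$ give $L[\emptyset]\ge K[\emptyset]$ and $L[\{i\}]\ge K[\{i\}]$. The cost coefficients are positive, so $L[I]=K[I]$ whenever $|I|\le1$.

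Let $L^I\le L$ be the capacity that remains after node $I$. The total demand at that node is $K[\emptyset]-K[I]$, so $L^I[\emptyset]\le K[I]$. For $i\in I$, node $(I,\{i\})$ requires $L^I[\{i\}]\ge K[I]$. Hence every type used by $L^I$ contains $I$. Node $(I,J)$ now gives

$$\sum_{r\supseteq I,\ r\cap J\neq\emptyset}L_r\ \ge\sum_{r\supseteq I,\ r\cap J\neq\emptyset}K_r.\tag{4}$$

We show that $L[R]=K[R]$ by induction on $|R|\ge2$. Take distinct $i,j\in R$. With $I=R\setminus\{i\}$ and $J=\{i\}$, inequality (4) gives $L[R]\ge K[R]$. With $I=R\setminus\{i,j\}$ and $J=\{i,j\}$, it gives

$$L[R\setminus\{i\}]+L[R\setminus\{j\}]-L[R]\ \ge\ K[R\setminus\{i\}]+K[R\setminus\{j\}]-K[R],$$

so $L[R]\le K[R]$ by the induction hypothesis. Inclusion–exclusion then yields $L=K$. ∎

**Proof of Lemma 1.** For a nonempty bounded set $A$ in a Euclidean space, let $\omega(A)=\mathbb E\sup_{y\in A}\langle g,y\rangle$, where $g$ is a standard normal vector. Clearly $\omega(Co(A))=\omega(A)$ and $\omega(A+B)=\omega(A)+\omega(B)$. The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) gives $\omega(\psi(A))\le\omega(A)$ for every 1-Lipschitz map $\psi$ between Euclidean spaces.

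We work in $\mathbb R^N\times\mathbb R^n$. Define

$$\xi(V)=\big((V(z^l))_{l\le N},\ \gamma\lambda(V)\big),\qquad a^{l,i}=\big(-e^l,\ z^l_ie^i/\gamma\big),$$

$$Q=\{y:\langle a^{l,i},y\rangle\le0\text{ for all }l,i\},\qquad \Delta=\Big\{(0,q):q\in\mathbb R^n_+,\ \sum_iq_i\le1\Big\}.$$

Both $\xi$ and $\Phi$ are linear in $V$. Since $\langle a^{l,i},\xi(V)\rangle=z^l_i\lambda_i(V)-V(z^l)$, Proposition 1 shows that $\xi(V)\in Q$ for all $V\in\mathcal V$. Let $\Pi$ be the Euclidean projection onto the closed convex cone $Q$. It is 1-Lipschitz.

*Step 1: Raising prices is a projection.* Let $V\in\mathcal V$, $\lambda'\ge\lambda(V)$ and $V'=V\vee U_{\lambda'}$, so that $\lambda(V')=\lambda'$. We claim that

$$\xi(V')\in\Pi\Big(\xi(V)+\big(\Phi(V')-\Phi(V)\big)\Delta\Big).\tag{5}$$

Let $\delta_l=V'(z^l)-V(z^l)\ge0$, let $i(l)$ maximize $\lambda'_iz^l_i$, and put $a=\sum_l\delta_l\,a^{l,i(l)}$. If $\delta_l>0$, then $V'(z^l)=\lambda'_{i(l)}z^l_{i(l)}$. Hence $\langle a,\xi(V')\rangle=0$, whereas $\langle a,y\rangle\le0$ for all $y\in Q$. This means that $\Pi(\xi(V')+a)=\xi(V')$. Moreover,

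$$\xi(V')+a-\xi(V)=\Big(0,\ \gamma(\lambda'-\lambda(V))+\frac1\gamma\sum_l\delta_l\,z^l_{i(l)}e^{i(l)}\Big).$$

This vector is nonnegative. Because $z^l_i\le1$, its coordinates sum to at most $\Phi(V')-\Phi(V)$. This proves (5).

*Step 2: Generating all value functions.* Fix $\eta>0$, and define

$$B_0=\{0\},\qquad B_{k+1}=Co\big(\Pi(B_k+\eta\Delta)\big).$$

These are convex subsets of $Q$. They increase with $k$, because $0\in\Delta$ and $\Pi$ fixes $Q$. We prove by induction on $d$ that

$$\xi(V)\in B_{\lceil\Phi(V)/\eta\rceil+d}\qquad\text{for all }V\in\mathcal V_d.\tag{6}$$

The case $d=0$ is immediate. Let $V=U_w\vee W$, where $W=\sum_jW_j$ and $W_j\in\mathcal V_{d-1}$, and put $t=\Phi(W)$. If $\Phi(W_j)=0$, then $W_j=0$ by Proposition 1, and we drop this term. If no term remains, then $\xi(W)=0$. Otherwise,

$$\xi(W)=\sum_j\frac{\Phi(W_j)}{t}\ \xi\Big(\frac{t\,W_j}{\Phi(W_j)}\Big).$$

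This is a convex combination. Each rescaled function lies in $\mathcal V_{d-1}$ and has $\Phi=t$. In either case, the induction hypothesis gives $\xi(W)\in B_{\lceil t/\eta\rceil+d-1}$.

Next, $\lambda(V)=w\vee\lambda(W)$ and $U_{\lambda(W)}\le W$, so $V=W\vee U_{\lambda(V)}$. For $0\le\theta\le1$, let

$$\lambda^\theta=(1-\theta)\lambda(W)+\theta\lambda(V),\qquad V^\theta=W\vee U_{\lambda^\theta}.$$

Then $V^0=W$, $V^1=V$ and $\lambda(V^\theta)=\lambda^\theta$. Also, $V^{\theta'}=V^\theta\vee U_{\lambda^{\theta'}}$ for $\theta'\ge\theta$. The function $\theta\mapsto\Phi(V^\theta)$ is continuous and nondecreasing.

If $\Phi(V)=t$, then $\lambda(V)=\lambda(W)$, so $V=W$ and (6) holds. Otherwise, divide $[0,1]$ into $m=\lceil(\Phi(V)-t)/\eta\rceil$ intervals, on each of which $\Phi(V^\theta)$ rises by at most $\eta$. Applying (5) to each interval gives $\xi(V)\in B_{\lceil t/\eta\rceil+d-1+m}$. Since $\lceil t/\eta\rceil+m\le\lceil\Phi(V)/\eta\rceil+1$, this proves (6).

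*Step 3: Removing the depth.* The properties of $\omega$ give $\omega(B_{k+1})\le\omega(B_k)+\eta\,\omega(\Delta)$. Let $X_d=\{\xi(V):V\in\mathcal V_d,\ \Phi(V)\le1\}$. By (6),

$$\omega(X_d)\le\big(\lceil1/\eta\rceil+d\big)\,\eta\,\omega(\Delta).$$

The left side does not depend on $\eta$. Letting $\eta\to0$ gives $\omega(X_d)\le\omega(\Delta)$ for every $d$. By monotone convergence, the same bound holds for $\bigcup_dX_d$. Deleting the last $n$ coordinates is 1-Lipschitz, so it preserves the bound. Finally, $\omega(\Delta)$ is the expected maximum of $0$ and $n$ standard normal variables, which is at most $\sqrt{2\ln(n+1)}$. ∎

**Proof of Proposition 3.** Changing the unit in which a product is measured affects neither the sampling rule nor (3). We may therefore assume that $s=(1,\dots,1)$, so that $\sigma(r)=\max_ir_i$.

The point $s$ lies in the one-period region of $K$, over which the maximum of $\langle\lambda,x\rangle$ is $K(U_\lambda)$. With Proposition 1, this gives

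$$\sum_i\lambda_i(V)\le K(U_{\lambda(V)})\le K(V)\qquad\text{for all }V\in\mathcal V.\tag{7}$$

In particular, $K(V)=0$ implies $V=0$.

Let $r^1,\dots,r^N$ be the sampled types, and put $z^l=r^l/\sigma(r^l)\in[0,1]^n$. By homogeneity,

$$\hat K(V)=\frac nN\sum_lV(z^l),\qquad\mathbb E\,\hat K(V)=K(V).$$

Let $\mathcal W=\{V\in\mathcal V:K(V)\le1\}$ and $Z=\sup_{V\in\mathcal W}|\hat K(V)-K(V)|$. For $V\in\mathcal W$, Proposition 1 and (7) give $V(z^l)\le1$. Hence $Z\le n$.

We use Gaussian symmetrization (Ledoux and Talagrand, 1991, Lemmas 6.3 and 4.5). For independent, identically distributed $z^l$ and a bounded class of functions $f$, it states that

$$\mathbb E\sup_f\Big|\sum_l\big(f(z^l)-\mathbb Ef(z^l)\big)\Big|\le\sqrt{2\pi}\ \mathbb E\sup_f\Big|\sum_lg_lf(z^l)\Big|.$$

Since $0\in\mathcal W$ and $g$ is symmetric, removing the absolute value on the right costs a factor of at most 2. Thus

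$$\mathbb EZ\le2\sqrt{2\pi}\ \frac nN\ \mathbb E\sup_{V\in\mathcal W}\sum_lg_lV(z^l).$$

We now bound the right side in terms of $\mathbb EZ$ itself, a device used by Rudelson (1999). Condition on the sample and take $\gamma=\sqrt{N/n}$. By (7), every $V\in\mathcal W$ satisfies

$$\Phi(V)\le\gamma+\frac{N}{n\gamma}\hat K(V)\le\sqrt{N/n}\,(2+Z).$$

Because $\mathcal V$ is closed under positive scaling, Lemma 1 yields

$$\mathbb EZ\le\alpha\,(2+\mathbb EZ),\qquad\text{where }\ \alpha=4\sqrt{\frac{\pi n\ln(n+1)}N}\le\frac\varepsilon{18}.$$

Hence $\mathbb EZ\le3\alpha\le\varepsilon/6$. By Markov's inequality, $Z\le\varepsilon/3$ with probability at least $1/2$. On that event, $|\hat K(V)-K(V)|\le(\varepsilon/3)K(V)$ for all $V\in\mathcal V$, and so

$$K(V)\le K'(V)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,K(V)\le(1+\varepsilon)K(V).$$

Proposition 1 converts these inequalities into (3). ∎

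**Proof of Proposition 4.** The case $K=0$ is trivial. Otherwise, replace each type $r$ by $(r,c(r))\in\mathbb R_+^{n+1}$ and apply Proposition 3. Restricting to plans with no output of product $n+1$ gives (3). Comparing the largest one-period outputs of product $n+1$ gives $K'(c)\le(1+\varepsilon)K(c)$. ∎

**Proof of Proposition 5.** Split the products into sets $A$ and $B$, each of size $q=n/2$. The menu consists of the pairs $\{i,j\}$ with $i\in A$ and $j\in B$, each at unit cost. Let $K$ contain one unit of every pair.

There is a scenario for each $J\subseteq[n]$, with demand $\sum_{r:\,r\cap J\ne\emptyset}e^{\min(r\cap J)}$, and all demand must be met. The portfolio $K$ is feasible. Scenario $J=[n]$ shows that its cost $q^2$ is optimal.

Let $L$ be feasible, with cost at most $(1+\varepsilon)q^2$ and with $m$ types. Put $H_{ij}=L_{\{i,j\}}-1$, and write $H(A',B')$ for the sum of $H$ over $A'\times B'$. Then $0\le H(A,B)\le\varepsilon q^2$. Scenario $J=[n]\setminus(A'\cup B')$ shows that the entries outside $A'\times B'$ have a nonnegative sum. Hence $H(A',B')\le\varepsilon q^2$ for all $A'\subseteq A$ and $B'\subseteq B$.

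For sign vectors $u$ and $v$, with positive and negative sets $A^\pm$ and $B^\pm$, it follows that

$$\sum_{i,j}H_{ij}u_iv_j=2H(A^+,B^+)+2H(A^-,B^-)-H(A,B)\le4\varepsilon q^2 .$$

As in Littlewood (1930), choose $v$ uniformly at random and then choose the best $u$. Khintchine's inequality gives $\mathbb E|\sum_jH_{ij}v_j|\ge\frac12\|H_i\|_2$, where $H_i$ is row $i$. Therefore $\sum_i\|H_i\|_2\le8\varepsilon q^2$.

Suppose $L$ uses $d_i$ types that contain $i\in A$. Scenario $J=\{i\}$ shows that their capacities sum to at least $q$, so $\|H_i\|_2\ge q/\sqrt{d_i}-\sqrt q$. Since $\sum_id_i=m$, convexity gives

$$q^2\sqrt{q/m}-q^{3/2}\le8\varepsilon q^2.$$

Thus $\sqrt{q/m}\le8\varepsilon+q^{-1/2}\le10\varepsilon$, that is, $m\ge n/(200\varepsilon^2)$.

Finally, any $K'$ on this menu that satisfies (3) is feasible. Its cost equals its largest total one-period output, which is at most $(1+\varepsilon)q^2$. The bound therefore applies to it. ∎

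**Proof of Proposition 6.** Take $K'$ from Proposition 4, together with a divisible allocation that carries out $x$. Let $Y_{\nu,i,r}$ be the total capacity of type $r$ allocated to product $i$ up to and including node $\nu$. We may take $Y_{\nu,i,r}=0$ when $r_i=0$.

Install $\lfloor K'_r\rfloor+n$ units of each type used by $K'$. By node $\nu$, reserve a cumulative total of $\lceil Y_{\nu,i,r}\rceil$ units of type $r$ for product $i$. These totals are nondecreasing along paths. Enough units are available, because $\sum_i\lceil Y_{\nu,i,r}\rceil$ is an integer no larger than $K'_r+n$.

The number of units reserved for product $i$ is at least $\sum_rY_{\nu,i,r}$, which is at least its cumulative planned output. Each unit of output can therefore be produced by an unused reserved unit. At most $nN$ units have been added to $K'$, which gives the cost bound. ∎
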